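\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cut}{cut}

\title{\bf Can Noise Replace the Ambiguity Set?\\ A Sharp Sample-Size Exponent for Concave Utilities under Gaussian Noise}
\author{Claude}
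\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsieh and Gan suggested that noise in the data can be a source of robustness. We prove an exact form of this principle. Take any latent distribution on $\R^n$ whose support has Euclidean diameter at most $D$, and observe it with independent Gaussian noise of variance $\sigma^2$ per coordinate. At any fixed confidence level,
$$N=n\exp\big((\tfrac12+o(1))D^2/\sigma^2\big)$$
samples suffice for the noisy empirical distribution, translated to the correct mean, to overestimate no concave utility at all. Here $o(1)\to0$ as $D/\sigma\to\infty$, uniformly in $n$. Both the factor $n$ and the constant $1/2$ are optimal in the worst case. Consequently, Wasserstein distributionally robust optimization (DRO) on such data is valid for all concave utilities exactly when its radius covers the error of the sample mean. With clean data, the same guarantee needs radius at least $D/4$ in the worst case for all $N\le e^{n/8}$. Linear dependence on $n$ persists for nondegenerate, subexponential, mean-preserving noise with bounded $\chi^2$-divergences. The cost of the guarantee is the risk premium of the noise, which does not vanish as $N$ grows.
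\end{abstract}

\section{Introduction}

A decision maker wishes to solve $\sup_{w\in\mathcal W}\E^{\F}[u_w(X)]$, where each utility $u_w$ is concave and the latent distribution $\F$ of $X\in\R^n$ is unknown. Replacing $\F$ by an empirical distribution favors decisions that happen to fit the sample, and so overstates their value. This is the optimizer's curse of \citet{SW}. Wasserstein distributionally robust optimization (DRO) counters it with a ball that contains the sampling distribution \citep{MEK}. The guarantee then holds for all utilities at once, but the radius is of order $N^{-1/n}$. Radii of order $N^{-1/2}$ are available when they are calibrated to a given class of utilities \citep{BKM,Gao}.

Often only noisy samples $X^\star$ are available; see \citet{Far} and \citet{VP}. \citet{HG} ask whether this can be an advantage. They show that, for mean-preserving noise, their noise-aware program has an optimal value at least that of the \emph{direct} model, which ignores the noise. Their comparison is between two models with the same data and the same radius, and their statistical guarantee still uses the radius $N^{-1/n}$. It leaves open whether the noise itself protects against overfitting, and whether noisy data can give a better certificate than clean data under the same guarantee.

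Jensen's inequality, which also underlies their comparison, suggests a mechanism. Mean-preserving noise lowers the expectation of every concave utility, while overfitting raises it. We ask how many samples are needed before the first effect outweighs the second for \emph{every} concave utility, including one chosen after seeing the data. Noise does not affect linear utilities, so the error in the mean must be set aside. The question is then when the centered noisy sample dominates the centered latent distribution in convex order.

The difficulty of preserving convex order under sampling is well known in martingale transport. \citet{ACJ1,ACJ2} restore the order by modifying the empirical measures, and \citet{KKRW} use the size of the modification as a test statistic. In several dimensions their bounds pass through the Wasserstein error of the empirical measure, and do not give exact domination. Exact results are known for the simpler question of whether one given point lies in the convex hull of a sample \citep{Wen,KZ,HLO}. We show that, under Gaussian noise, dominating an arbitrary distribution takes no more samples than covering the worst single point, to leading order in the exponent.

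Noise has also long been used as a regularizer \citep{Bis}. \citet{GGNP} show that the Gaussian convolution of a clean empirical measure converges to its population counterpart at the parametric rate. We have only one noise draw per observation, so that our empirical measure remains far from its population counterpart in high dimension.

\subsection{Contributions of the Paper}
$(i)$ For Gaussian noise, we determine the worst-case sample size for exact domination over all latent distributions of diameter $D$. It is $n\exp(\rho^2/2+O(\rho\sqrt{\log\rho}))$, where $\rho=D/\sigma\ge2$.
$(ii)$ We prove a bound linear in $n$ for regular noise kernels with bounded $\chi^2$-divergences. For arbitrary nondegenerate additive noise of mean zero, we prove eventual domination when the latent support is compact and connected.
$(iii)$ We identify the smallest Wasserstein radius that is valid for all concave utilities. In high dimension and for $D>12\sigma$, we deduce that the direct model meeting this guarantee has a higher value with noisy data than with clean data, over an explicit range of sample sizes.

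\textit{Paper Organization.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:stat} states the sample-size theorems, and Section~\ref{sec:dom} their consequences for DRO. Section~\ref{sec:ex} gives examples. The proofs are in Appendix~\ref{app}.

\subsection{Notations}
Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm. We write $t_+=\max\{t,0\}$, $\Phi$ for the standard normal distribution function, and $\KL$ for relative entropy. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Utilities are finite concave functions on $\R^n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Noisy Data}
Let $\F$ be supported on a compact set $\mathfrak X\subset\R^n$ and have mean $\mu$. Given $X=x$, the observation $X^\star$ has distribution $\OO_x$, and its marginal distribution is $\F^\star=\int\OO_x\,d\F(x)$. Let $(X_j,X_j^\star)$, $j=1,\dots,N$, be independent copies of $(X,X^\star)$. Write $\widehat\F$ and $\widehat\F^\star$ for the clean and noisy empirical distributions, and $\bar X^\star$ for the noisy sample mean.

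\begin{definition}[Regular Noise]
Let $\kappa\ge2$. The kernel is \emph{$\kappa$-regular} if $\mathfrak X$ has diameter at most $\kappa$, each $\OO_x$ has mean $x$, and for all $x\in\mathfrak X$, unit vectors $\theta$ and $p\ge1$,
$$\E^{\OO_x}|\langle\theta,X^\star-x\rangle|\ge1/\kappa,\qquad
\big(\E^{\OO_x}|\langle\theta,X^\star-x\rangle|^p\big)^{1/p}\le\kappa p.$$
\end{definition}

\subsection{The Direct DRO Problem and Safe Samples}
Let $d_p$ be the Wasserstein metric of order $p\in[1,\infty]$. For an empirical distribution $\widehat{\mathbb P}$, put
$$V_\varepsilon(u;\widehat{\mathbb P}):=\inf\{\E^{\mathbb Q}[u]:d_p(\mathbb Q,\widehat{\mathbb P})\le\varepsilon\}.$$
Unlike \citet{HG}, we place no support constraint on $\mathbb Q$.

\begin{problem}[Direct DRO Problem]
Given any family $\{u_w\}_{w\in\mathcal W}$ of concave utilities, solve $\sup_{w\in\mathcal W}V_\varepsilon(u_w;\widehat{\mathbb P})$.
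\end{problem}

We call $\varepsilon$ \emph{valid} for $\widehat{\mathbb P}$ if $V_\varepsilon(u;\widehat{\mathbb P})\le\E^\F[u]$ for every concave $u$. A valid radius gives an out-of-sample guarantee for every such problem simultaneously.

\begin{definition}[Safe Sample]
The noisy sample is \emph{safe} if
\begin{equation}\label{eq:safe}
\frac1N\sum_{j=1}^Nu(X_j^\star-\bar X^\star+\mu)\le\E^\F[u(X)]\qquad\text{for every concave }u.
\end{equation}
\end{definition}

\begin{remark}[Martingale Weights]\label{rem:weights}
By Jensen's inequality, the sample is safe if there are weights $p_j(x)\ge0$ with
$$\int p_j\,d\F=1,\qquad\frac1N\sum_jp_j(x)=1,\qquad\frac1N\sum_jp_j(x)X_j^\star=x+\bar X^\star-\mu.$$
The converse is the theorem of \citet{Str}. Safety is invariant under invertible affine changes of coordinates.
\end{remark}

\section{Statistical Guarantees for Noisy Samples}\label{sec:stat}

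\subsection{Finite-Sample Guarantees}
Our main result concerns Gaussian noise.

\begin{theorem}[Sharp Sample-Size Exponent]\label{thm:main}
There are absolute constants $c,C>0$ with the following properties. Let $\OO_x=\mathcal N(x,\sigma^2I_n)$, $\rho=D/\sigma\ge2$ and $\beta\in(0,1/2]$.

$(i)$ If the support of $\F$ has diameter at most $D$ and
\begin{equation}\label{eq:N}
N\ge n\exp\big(\rho^2/2+C\rho\sqrt{\log\rho}\big)\log^4(2/\beta),
\end{equation}
then the noisy sample is safe with probability at least $1-\beta$.

$(ii)$ If $N\le c\rho^{-2}n\exp(\rho^2/2)$, then for some two-point distribution $\F$ of diameter $D$ the noisy sample is safe with probability less than $1/2$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{proof}

\begin{remark}
Part $(i)$ requires no density, connectedness or independence of coordinates. By affine invariance it covers any nonsingular noise covariance, with $\rho$ the Mahalanobis diameter. The mutual information between $X$ and $X^\star$ is at most $\rho^2/4$, so the exponent is at least twice what a count of information alone would suggest.
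\end{remark}

Linear dependence on the dimension is not special to Gaussian noise.

\begin{theorem}[General Noise Kernels]\label{thm:gen}
Suppose that the kernel is $\kappa$-regular, that the $\OO_x$ are mutually absolutely continuous, and that $\int(d\OO_x/d\OO_{x'})^2d\OO_{x'}\le R$ for all $x,x'\in\mathfrak X$. If $\beta\in(0,1/2]$ and $N\ge n(\kappa R)^C\log^4(2/\beta)$, then for each $\F$ on $\mathfrak X$ the noisy sample is safe with probability at least $1-\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

\subsection{Asymptotic Safety}
Bounded additive noise, as used by \citet{HG}, has $R=\infty$. The next result covers it, without a rate.

\begin{theorem}[Asymptotic Safety]\label{thm:asym}
Let $X^\star=X+E$, where $E$ is independent of $X$, has mean zero, and is not concentrated on a hyperplane. If $\supp\F$ is compact and connected, then almost surely the noisy sample is safe for all sufficiently large $N$.
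\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
Connectedness cannot simply be dropped. Let $X=\pm1$ with equal probabilities, let $E$ be uniform on $[-0.1,0.1]$, and take $u(x)=-|x|$. By the central limit theorem, the inequality in \eqref{eq:safe} fails with probability tending to $1/2$.
\end{remark}

\section{Exact Radius and Dominance Analysis}\label{sec:dom}

\subsection{The Smallest Valid Radius}

\begin{lemma}[Exact Radius]\label{lem:radius}
Let $d_p$ be built from any norm $\|\cdot\|_\circ$ and any order $p$. If the noisy sample is safe, then $\varepsilon$ is valid for $\widehat\F^\star$ if and only if $\varepsilon\ge\|\bar X^\star-\mu\|_\circ$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dom}.\end{proof}

From now on $d_p$ is built from the Euclidean norm.

\begin{corollary}[Finite-Sample Guarantee]\label{cor:fs}
Under the assumptions of Theorem~\ref{thm:main}$(i)$, the radius
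$$\varepsilon_N(\beta):=\frac{\sigma\sqrt n+D+(\sigma+D)\sqrt{2\log(2/\beta)}}{\sqrt N}\le\frac\sigma{10}$$
is valid for $\widehat\F^\star$ with probability at least $1-2\beta$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:dom}.\end{proof}

This radius involves neither the decision set nor any Lipschitz or complexity constant of the utilities.

\subsection{Comparison of Optimal Values with Clean and Noisy Data}

\begin{theorem}[Dominance under a Common Guarantee]\label{thm:dom}
Let $\mathfrak X$ be a cube of diameter $D$, and let $N\le e^{n/8}$.

$(i)$ If $\F$ is uniform on the vertices of $\mathfrak X$, then for every clean sample and every order $p$, each radius valid for $\widehat\F$ is at least $D/4$.

$(ii)$ Let $p=1$, and let $\varepsilon_{\rm clean}$ be a deterministic radius that is valid for $\widehat\F$ with positive probability under every distribution on $\mathfrak X$. Under the assumptions of Theorem~\ref{thm:main}$(i)$, for each $\F$ on $\mathfrak X$ the following holds with probability at least $1-\beta$. For every $w\in\R^n$ and every concave $U:\R\to\R$ with least Lipschitz constant $L<\infty$, the utility $u_w=U(\langle w,\cdot\rangle)$ satisfies
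$$V_{\varepsilon_N(\beta)}(u_w;\widehat\F^\star)\ge V_{\varepsilon_{\rm clean}}(u_w;\widehat\F)+(D/4-3\sigma)L\|w\|.$$
\end{theorem}
\begin{proof}See Appendix~\ref{app:dom}.\end{proof}

\begin{remark}[Price of Ambiguity]
If $D>12\sigma$, taking suprema over any decision set shows that the optimal value with noisy data is at least that with clean data. The price of ambiguity, measured against any common positive baseline, is ordered the other way. The comparison is between two uses of the direct model, both required to be valid for all concave utilities. A radius tailored to a smaller class can be smaller, and a decision maker with clean data can always add the noise herself.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

\subsection{Fair Resource Allocation}
Consider utilities that are concave and nondecreasing in each coordinate, such as the $\alpha$-fair utilities of \citet{HG}, continued linearly to negative arguments. In the setting of Theorem~\ref{thm:main}$(i)$, put $h=\sqrt{2(\sigma^2+D^2/4)\log(n/\beta)/N}$. A subgaussian union bound gives $\bar X^\star-\mu\le h\one$ with probability at least $1-\beta$. Hence, with probability at least $1-2\beta$,
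$$\frac1N\sum_ju(X_j^\star-h\one)\le\E^\F[u(X)]$$
for all such utilities. Subtracting $h$ from the data therefore certifies every allocation and every fairness criterion, with no inner minimization.

\subsection{Privacy Mechanisms}
An unbiased, $\kappa$-regular, $\epsilon$-locally differentially private mechanism satisfies Theorem~\ref{thm:gen} with $R=e^\epsilon$. For independent standard Laplace noise, a shift by $t\ge0$ in one coordinate contributes the factor $\frac23e^t+\frac13e^{-2t}\le e^{9t^2/8}$ to $R$. Since one may take $\kappa=C(1+D)$, a sample of size $ne^{C(1+D^2)}\log^4(2/\beta)$ suffices.

\subsection{Noise Can Improve the Decision}
Let $\F$ be uniform on the vertices of the centered cube of diameter $D$, and let $N\le e^{n/8}$ satisfy \eqref{eq:N}. This forces $n>16$. The available decisions are $u_0(x)=x_1+D/8$ and all concave utilities with least Lipschitz constant $1$ and expectation zero. For $p=1$, the direct model subtracts $\varepsilon$ from each sample average; see \eqref{eq:lip} below.

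With clean data, the proof of Theorem~\ref{thm:dom}$(i)$ supplies, after adding a constant, a decision with expectation zero and sample average at least $D/4$. The sample average of $u_0$ is smaller. So $u_0$ is never chosen, whatever the radius. With noisy data, on the event in the proof of Corollary~\ref{cor:fs}, every other decision has certificate at most zero. The certificate of $u_0$ is at least $D/8-2\varepsilon_N(\beta)>0$, and the optimal decision is chosen.

\section{Conclusion}
For Gaussian noise, $n\exp((\frac12+o(1))D^2/\sigma^2)$ observations confine the optimizer's curse for concave utilities to the error of the sample mean, and this number is sharp in the sense of Theorem~\ref{thm:main}. The certificate still pays the risk premium $\E^\F[u]-\E^{\F^\star}[u]$. We have not determined the second-order term of the exponent, the sharp exponent for other kernels, or a rate in Theorem~\ref{thm:asym}.

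\begin{thebibliography}{99}\small
\bibitem[Alfonsi et al.(2019)]{ACJ1} Alfonsi, A., Corbetta, J., and Jourdain, B. (2019). Sampling of one-dimensional probability measures in the convex order and computation of robust option price bounds. \emph{Int. J. Theor. Appl. Finance}, 22.
\bibitem[Alfonsi et al.(2020)]{ACJ2} Alfonsi, A., Corbetta, J., and Jourdain, B. (2020). Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 56.
\bibitem[Bishop(1995)]{Bis} Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. \emph{Neural Comput.}, 7.
\bibitem[Blanchet et al.(2019)]{BKM} Blanchet, J., Kang, Y., and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.}, 56.
\bibitem[Boucheron et al.(2005)]{BBL} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9.
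\bibitem[Chatterjee and Diaconis(2018)]{CD} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28.
\bibitem[Cuff(2013)]{Cuff} Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory}, 59.
\bibitem[Farokhi(2023)]{Far} Farokhi, F. (2023). Distributionally-robust optimization with noisy data for discrete uncertainties using total variation distance. arXiv:2302.07454.
\bibitem[Gao(2023)]{Gao} Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. \emph{Oper. Res.}, 71.
\bibitem[Goldfeld et al.(2020)]{GGNP} Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory}, 66.
\bibitem[Gordon(1988)]{Gor} Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.}, 1317.
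\bibitem[Hayakawa et al.(2023)]{HLO} Hayakawa, S., Lyons, T., and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields}, 185.
\bibitem[Hsieh and Gan(2025)]{HG} Hsieh, C.-H. and Gan, R. (2025). Is noisy data a blessing in disguise? A distributionally robust optimization perspective. arXiv:2509.01076.
\bibitem[Kabluchko and Zaporozhets(2020)]{KZ} Kabluchko, Z. and Zaporozhets, D. (2020). Absorption probabilities for Gaussian polytopes and regular spherical simplices. \emph{Adv. Appl. Probab.}, 52.
\bibitem[Kim et al.(2024)]{KKRW} Kim, J., Kim, Y.-H., Ruan, Y., and Warren, A. (2024). Statistical inference of convex order by Wasserstein projection. arXiv:2406.02840.
\bibitem[Lyubarskii and Vershynin(2010)]{LV} Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 56.
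\bibitem[Mohajerin Esfahani and Kuhn(2018)]{MEK} Mohajerin Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Program.}, 171.
\bibitem[Pinelis and Sakhanenko(1986)]{PS} Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30.
\bibitem[Smith and Winkler(2006)]{SW} Smith, J. E. and Winkler, R. L. (2006). The optimizer's curse. \emph{Management Sci.}, 52.
\bibitem[Strassen(1965)]{Str} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36.
\bibitem[Van Parys(2021)]{VP} Van Parys, B. P. G. (2021). Efficient data-driven optimization with noisy data. arXiv:2102.04363.
\bibitem[Wendel(1962)]{Wen} Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.}, 11.
\end{thebibliography}

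\appendix
\section{Technical Proofs}\label{app}

We abbreviate $F=\F$, $G=\F^\star$, $\widehat G=\widehat\F^\star$ and $Y_j=X_j^\star$, and write $P[f]=\int f\,dP$.

The upper bounds have three parts. Proposition~\ref{prop:sampling} turns a population inequality into exact martingale weights on the sample. Lemma~\ref{lem:gain} reduces that inequality, for Gaussian noise, to the expansion of a Markov chain. Lemma~\ref{lem:iso} bounds the expansion with the sharp exponent. Likelihood weights truncated near the exponential of a relative entropy are familiar from \citet{Cuff} and \citet{CD}. The geometric correction of residuals is in the spirit of \citet{LV}.

\subsection{From a Population Inequality to a Safe Sample}

It suffices to prove Theorems~\ref{thm:main}$(i)$ and~\ref{thm:gen} for finitely supported $F$. Indeed, by the law of large numbers there are empirical measures $F_l$ on $\supp F$ with $F_l\to F$ and $\int\OO_x\,dF_l\to G$ weakly. Couple the corresponding $N$-samples so that they converge almost surely. Inequality \eqref{eq:safe} passes to the limit along subsequences, so the reverse Fatou lemma preserves the bound $1-\beta$.

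Thus, through Appendix~\ref{app:upper}, $F$ has finite support and mean zero, the kernel is $\kappa$-regular, and $x$ ranges over $\supp F$. In particular $\|x\|\le\kappa$.

Write $\tilde y=(1,y)$. Identify an affine function $\ell(y)=a+\langle\theta,y\rangle$ with $(a,\theta)\in\R^{n+1}$, and let $\|\ell\|$ be the norm of this vector. We have $\OO_x[|\ell|]\ge|a|-\kappa\|\theta\|$ and $\OO_x[|\ell|]\ge\frac12\OO_x[|\ell-\ell(x)|]\ge\|\theta\|/(2\kappa)$. Hence every mixture $P$ of the $\OO_x$ satisfies
\begin{equation}\label{eq:aff}
P[|\ell|]\ge\|\ell\|/(4\kappa^2),\qquad P[\ell^2]^{1/2}\le4\kappa\|\ell\|.
\end{equation}

A \emph{field} is a map $\supp F\to\R^{n+1}$, with norm $\|\xi\|_F=\int\|\xi_x\|\,dF$. Given a function $M(x)\ge1$, let $\mathcal A$ be the set of measurable weights $k_x(y)$ with
$$0\le k_x(y)\le M(x),\qquad\int k_x(y)\,dF(x)=1\quad\text{for all }y.$$
For a field $\ell=(\ell_x)$ of affine functions, put $\bar\ell=\int\ell_x\,dF$ and
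$$\mathcal V(\ell):=\sup_{k\in\mathcal A}\int\big(G[k_x\ell_x]-\ell_x(x)\big)\,dF(x).$$

\begin{proposition}\label{prop:sampling}
Suppose that $1\le M\le\Gamma$, put $r(x)=\sqrt{M(x)/\Gamma}$, and assume:

$(a)$ $\mathcal V(\ell)\ge\int r(x)\|\ell_x-\bar\ell\|\,dF$ for every field $\ell$;

$(b)$ $G(H)\ge1/\Gamma$ for every closed halfspace $H$ that contains a point within distance $\Gamma^{-1/2}$ of $\supp F$.

\noindent If $\beta\le1/2$ and $N\ge C\kappa^2\Gamma n\log^4(\kappa\Gamma/\beta)$, the sample is safe with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
Put
$$\lambda=\log(\kappa\Gamma/\beta)>1,\qquad\eta=\frac1{2\kappa\sqrt\Gamma},\qquad\delta=e^{-C_1\lambda},\qquad T=\lceil\log(1/\delta)\rceil.$$
We first choose the absolute constant $C_1$ large, and then the constant in the bound on $N$.

\emph{Step 1: Population weights.} The set of fields $\{(G[k_x\tilde y]-\tilde x)_x:k\in\mathcal A\}$ is convex. It is compact by weak-$*$ compactness of $\mathcal A$, and its support function for the $L^2(F)$ pairing is $\mathcal V$. By $(a)$ and separation, it contains every field with $F$-mean zero and pointwise norm at most $r$.

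Let $\mathcal B$ be the set of mean-zero fields with $\|\xi_x\|\le r(x)/2$. Let $\mathcal B_0\ni0$ be a finite $\delta$-net of $\mathcal B$ in $\|\cdot\|_F$. Since $\eta\|x\|\le r(x)/2$, for each $\xi\in\mathcal B_0$ we can fix $k^\xi\in\mathcal A$ with
\begin{equation}\label{eq:kxi}
G[(k^\xi_x-1)\tilde y]=(0,(1+\eta)x)+\xi_x.
\end{equation}

\emph{Step 2: One batch.} Split the sample into $T$ batches, indexed modulo $T$, whose sizes $N_i$ differ by at most one. Let $\widehat G_i$ be their empirical measures. Fix $h=k^0-1$ or $h=k^\xi-k^0$. Then $|h_x|\le M(x)$, $G[|h_x|]\le3$ and $\int h_x\,dF=0$. Let $e_x=(\widehat G_i-G)[h_x\tilde y]$. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:batch}
\|e+\xi'/4\|_F\le3\delta\quad\text{for some }\xi'\in\mathcal B_0.
\end{equation}

Regularity gives $G[\|\tilde y\|^q]^{1/q}\le C\kappa q\sqrt n$ for $q\ge2$. By H\"older's inequality with exponent $\lambda\ge\log M(x)$, for integers $p\ge2$,
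$$G[\|h_x\tilde y\|^p]\le3M(x)^{p-1+1/\lambda}\,G[\|\tilde y\|^{p\lambda}]^{1/\lambda}\le\frac{p!}{M(x)}\big(C\kappa\lambda\sqrt n\,M(x)\big)^p.$$
We use Bernstein's inequality in Hilbert space \citep{PS}: if $W$ is centered and $\E\|W\|^p\le\frac12p!\,v^2b^{p-2}$ for all $p\ge2$, the average of $N_i$ copies has norm above $t$ with probability at most $2\exp(-N_it^2/(2v^2+2bt))$. Since $r\le1$, this gives
$$\PP\big(\|e_x\|>r(x)/16\big)\le2\exp\Big(-\frac{cN_i}{\kappa^2\lambda^2n\Gamma}\Big)\le\delta^4.$$
Also $\E\|e_x\|^2\le1$. So the field $e'_x=e_x\one\{\|e_x\|>r(x)/16\}$ has $\E\|e'\|_F\le\delta^2$, and $\|e'\|_F\le\delta$ with probability at least $1-\delta$. On this event, $e''=e-e'+\int e'\,dF$ has mean zero and $\|e''_x\|\le r(x)/16+\delta\le r(x)/8$. Thus $-4e''\in\mathcal B$ and $\|e-e''\|_F\le2\delta$, which proves \eqref{eq:batch}.

The same tail bound, applied to the whole sample with $h=1$, gives $\|\bar Y\|\le\Gamma^{-1/2}/2$ with probability at least $1-\delta$.

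\emph{Step 3: Each batch is corrected by the others.} For each $i$, put $h^{i,0}=k^0-1$ and $\xi^{i,0}_x=(0,(1+\eta)x)$. For $t=0,\dots,T-1$, apply \eqref{eq:batch} to $h^{i,t}$ on batch $i+t$. Let $\xi^{i,t+1}$ be the first suitable element of $\mathcal B_0$, or $0$ if there is none, and put $h^{i,t+1}=k^{\xi^{i,t+1}}-k^0$.

The weight $h^{i,t}$ depends only on batches $i,\dots,i+t-1$, so it is independent of batch $i+t$. Hence all applications succeed with probability at least $1-T^2\delta$. In that case, by \eqref{eq:kxi}, the field $\widehat G_{i+t}[h^{i,t}\tilde y]$ is within $3\delta$ of $\xi^{i,t}-\xi^{i,t+1}/4$. Telescoping gives
\begin{equation}\label{eq:tele}
\Big\|\sum_{t=0}^{T-1}4^{-t}\widehat G_{i+t}[h^{i,t}\tilde y]-\xi^{i,0}\Big\|_F\le4\delta+4^{-T}\le5\delta.
\end{equation}
For $j$ in batch $l$, define
$$a_j(x)=1+\sum_{t=0}^{T-1}4^{-t}\frac{N_{l-t}}{N_l}\,h^{l-t,t}_x(Y_j).$$
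The coefficients with $t\ge1$ sum to at most $2/3$, so $a_j(x)$ is a convex combination of numbers $k_x^\xi(Y_j)$. Therefore $a_j\ge0$ and $\int a_j\,dF=1$. Put $z_x=\bar Y+(1+\eta)x$. Averaging \eqref{eq:tele} with weights $N_i/N$ shows that
$$\zeta_x:=\tilde z_x-\frac1N\sum_ja_j(x)\tilde Y_j\qquad\text{satisfies}\qquad\|\zeta\|_F\le5\delta.$$

\emph{Step 4: Exact correction.} The relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{BBL} states that, with probability at least $1-\beta/2$, all closed halfspaces satisfy
$$G(H)-\widehat G(H)\le2\sqrt{\alpha G(H)},\qquad\alpha=\frac{(n+1)\log(2eN/(n+1))+\log(8/\beta)}N.$$
Here $\alpha\le1/(16\Gamma)$, so every halfspace in $(b)$ has $\widehat G(H)\ge1/(2\Gamma)$. Consequently,
\begin{equation}\label{eq:rep}
\|z-x\|\le\Gamma^{-1/2}\quad\Longrightarrow\quad\tilde z=\frac1N\sum_jq_j\tilde Y_j\ \text{ for some }q\in[0,2\Gamma]^N.
\end{equation}
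Indeed, the points representable in this way form a compact convex set. It meets every closed halfspace containing $z$, as one sees by averaging the sample points in that halfspace. So it contains $z$.

Any $\zeta=(s,v)$ equals $s\tilde x+(0,v-sx)$. The last vector is $\sqrt\Gamma\|v-sx\|(\tilde z-\tilde x)$ for some $z$ as in \eqref{eq:rep}. Hence $\zeta=\frac1N\sum_jc_j\tilde Y_j$ with $|c_j|\le C\kappa\Gamma^{3/2}\|\zeta\|$.

If $\|\zeta_x\|\le\sqrt\delta$, represent $\zeta_x$ in this way and put $b_j(x)=a_j(x)+c_j$; then $|c_j|\le\eta/3$. The remaining $x$ have total mass at most $5\sqrt\delta$. For them, let $b_j(x)$ be the weights in \eqref{eq:rep} for $z=z_x$. This is allowed because $\|z_x-x\|\le\Gamma^{-1/2}$. Since $10\Gamma\sqrt\delta\le\eta/3$, we obtain
$$\frac1N\sum_jb_j(x)\tilde Y_j=\tilde z_x,\qquad b_j\ge-\eta/3,\qquad\bar b_j:=\int b_j\,dF\le1+2\eta/3.$$
The weights $p_j(x)=1+(b_j(x)-\bar b_j)/(1+\eta)$ are therefore nonnegative. They have $F$-mean one and satisfy $\frac1N\sum_jp_j(x)\tilde Y_j=(1,\bar Y+x)$. By Remark~\ref{rem:weights} the sample is safe. The total failure probability is at most $(T^2+1)\delta+\beta/2\le\beta$.
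\end{proof}

\subsection{Proof for General Kernels}\label{app:gen}

Let $o_x=d\OO_x/dG$. Let $X\sim F$ and $Y\sim\OO_X$. Given $(X,Y)$, draw $X'$ from the posterior $o_{x'}(Y)\,dF(x')$.

\begin{lemma}\label{lem:cap}
Let $M\ge2m$ for a function $m\ge1$, and let $B=\{o_X(Y)>m(X)\}$. For each field $\ell$ there is a function $q$ such that the sets $S_y=\{x:\ell_x(y)>q(y)\}$ satisfy $\int_{S_y}M\,dF\le1$ and, with $W=\ell_X(Y)-q(Y)$,
$$\mathcal V(\ell)\ge\tfrac12\E|\ell_X(Y)-\ell_{X'}(Y)|-2\E[W_+\one_B].$$
\end{lemma}

\begin{proof}
Let $q(y)$ be the largest $q$ with $\int M(x)\one\{\ell_x(y)\ge q\}\,dF\ge1$. It is measurable, and it is integrable because it is one of the values $\ell_x(y)$. Set $k_x(y)=M(x)$ on $S_y$ and $k_x(y)=0$ where $\ell_x(y)<q(y)$. On ties, use the fraction of $M(x)$ that makes $k\in\mathcal A$. Since $\int\ell_x(x)\,dF=\E\ell_X(Y)$,
$$\mathcal V(\ell)\ge-\E W+\int M(x)G[(\ell_x-q)_+]\,dF\ge-\E W+2\E[W_+\one_{B^c}]=\E|W|-2\E[W_+\one_B].$$
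Finally, $(X',Y)$ has the law of $(X,Y)$, so $\E|\ell_X(Y)-\ell_{X'}(Y)|\le2\E|W|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By convexity, $G[o_x^2]\le R$ and $G[1/o_x]\le R$. Thus $G(o_x<t)\le tR$, and \eqref{eq:aff} gives, for each affine $\ell$,
$$G[o_xo_{x'}|\ell|]\ge t^2\big((4\kappa^2)^{-1}-4\kappa\sqrt{2tR}\big)\|\ell\|\ge\omega\|\ell\|,$$
where $t=c\kappa^{-6}/R$ and $\omega=(\kappa R)^{-C}$. For a field $\ell$, put $\mathcal D=\iint\|\ell_x-\ell_{x'}\|\,dF\,dF$. Then $\E|\ell_X(Y)-\ell_{X'}(Y)|\ge\omega\mathcal D$.

Apply Lemma~\ref{lem:cap} with constant $m$ and $M=2m$. Since $F(S_y)\le1/2$, we have $W_+\le2\int|\ell_X(Y)-\ell_{x'}(Y)|\,dF(x')$. Also $\PP(B\mid X)\le R/m$. By Cauchy--Schwarz and \eqref{eq:aff}, $\E[W_+\one_B]\le8\kappa\sqrt{R/m}\,\mathcal D$. Taking $m$ to be a large power of $\kappa R$ gives
$$\mathcal V(\ell)\ge\frac\omega4\mathcal D\ge\frac\omega4\int\|\ell_x-\bar\ell\|\,dF.$$

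Next let $\|z-x\|\le1/(4\kappa)$, $\|\theta\|=1$, $\ell(y)=\langle\theta,y-z\rangle$ and $H=\{\ell\ge0\}$. Regularity gives $\OO_x[\ell_+]\ge1/(4\kappa)$ and $\OO_x[\ell^2]\le9\kappa^2$. Hence $\OO_x(H)\ge(12\kappa^2)^{-2}$, and $G(H)\ge\OO_x(H)^2/R$. Proposition~\ref{prop:sampling} therefore applies with $\Gamma=(\kappa R)^C$.
\end{proof}

\subsection{The Sharp Upper Bound for Gaussian Noise}\label{app:upper}

Rescale so that $\sigma=1$. We may assume that $\rho$ exceeds a large absolute constant, since increasing a smaller $\rho$ to that constant changes only $C$ in \eqref{eq:N}. The kernel is $\rho$-regular. The symbol $\Lambda$ denotes a factor $\exp(C\rho\sqrt{\log\rho})$, where $C$ may change from line to line.

Let $\varphi_x$ be the density of $\mathcal N(x,I_n)$ and $g=\int\varphi_x\,dF$, so that $o_x=\varphi_x/g$. Put $\Delta=\rho^2/2$ and $\iota(x)=\KL(\varphi_x\|g)$. By convexity, $0\le\iota\le\Delta$. Define
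$$\gamma=\rho^{-16},\qquad m(x)=\exp\big(\iota(x)+\rho\sqrt{2\log(1/\gamma)}\big)\le e^{\rho^2},\qquad M=m/\gamma.$$
The gradient of $\log o_x(y)$ is $x-\E[X\mid Y=y]$, which has norm at most $\rho$. Gaussian concentration therefore gives $\OO_x(o_x>m(x))\le\gamma$.

Let $K$ be the transition operator from $X$ to $X'$, that is, the two-step Gibbs sampler
$$Ku(x)=G\Big[o_x\int o_{x'}u(x')\,dF(x')\Big].$$
It is reversible with respect to $F$. Splitting according to whether $o_x\le m(x)$ gives
\begin{equation}\label{eq:K}
Ku(x)\le m(x)F[u]+\gamma\max u\qquad(u\ge0).
\end{equation}
Write $\mathcal E(\ell)=\E\|\ell_X-\ell_{X'}\|$ and $\cut(A)=\PP(X\in A,\,X'\notin A)$.

\begin{lemma}[Gain under Capped Weights]\label{lem:gain}
For every field $\ell$, $\mathcal V(\ell)\ge c\rho^{-2}\mathcal E(\ell)$.
\end{lemma}

\begin{proof}
We bound the two terms in Lemma~\ref{lem:cap}.

\emph{The first term.} Given $(X,X')=(x,x')$, the density $\pi$ of $Y$ is proportional to $\varphi_xo_{x'}$. For a unit vector $\theta$, we have $|\partial_\theta\log\pi(y)+\langle\theta,y-x\rangle|\le\rho$. Integration by parts shows that $v^2=\pi[\langle\theta,y-x\rangle^2]$ satisfies $v^2\le1+\rho v$, so $v\le\rho+1$. Hence $\int|\partial_\theta\pi|\le3\rho$, and the density of $\langle\theta,Y\rangle$ under $\pi$ is at most $3\rho$. The mean of $\pi$ also has norm at most $3\rho$. For any affine function $(a,\theta)$, it follows that
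$$\pi[|a+\langle\theta,y\rangle|]\ge\max\{\|\theta\|/(12\rho),\,|a|-3\rho\|\theta\|\}\ge c\rho^{-2}\|(a,\theta)\|.$$
Thus $\E|\ell_X(Y)-\ell_{X'}(Y)|\ge c\rho^{-2}\mathcal E(\ell)$.

\emph{The second term.} Run the chain $K$ from $\Xi_0=X$, conditionally independently of $Y$ given $X$. Let $\tau$ be the first $t\ge0$ with $\Xi_t\notin S_Y$.

We have $\int_{S_y}m\,dF\le\gamma$. By \eqref{eq:K}, a step from any $x$ lands in $S_y\cap\{m\ge m(x)/2\}$ with probability at most $3\gamma$. Since $1\le m\le e^{\rho^2}$, the value of $m$ cannot be halved $T_0=\lceil2\rho^2\rceil$ times in a row. So the chain stays in $S_y$ for $T_0$ steps with probability at most $3\gamma T_0\le1/2$. Hence $\PP(\tau>t)\le2^{-\lfloor t/T_0\rfloor}$.

Put $u_t(x)=\PP(B,\tau>t\mid\Xi_t=x)$. Then $u_0\le\gamma$, and reversibility gives $u_{t+1}\le Ku_t$. In particular $u_t\le\gamma$. By \eqref{eq:K},
$$\max u_{t+1}\le e^{\rho^2}2^{-\lfloor t/T_0\rfloor}+\gamma\max u_t.$$
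Induction gives $\max u_t\le\min\{\gamma,\,4e^{\rho^2}2^{-\lfloor t/T_0\rfloor}\}$, and therefore $\sum_t\sqrt{\max u_t}\le C\rho^4\sqrt\gamma$.

Since $\ell_{\Xi_\tau}(Y)\le q(Y)$,
$$W_+\le\sum_{t\ge0}\one\{\tau>t\}\,|\ell_{\Xi_t}(Y)-\ell_{\Xi_{t+1}}(Y)|.$$
Given $(\Xi_t,\Xi_{t+1})$, the event $B\cap\{\tau>t\}$ has probability $u_t(\Xi_t)$, and the law of $Y$ is a mixture of the $\OO_x$. Conditional Cauchy--Schwarz, \eqref{eq:aff} and stationarity give
$$\E[W_+\one_B]\le4\rho\,\mathcal E(\ell)\sum_t\sqrt{\max u_t}\le C\rho^{-3}\mathcal E(\ell).$$
For large $\rho$, this is absorbed by the first term.
\end{proof}

\begin{lemma}[Weighted Isoperimetry]\label{lem:iso}
We have $F[e^{\iota/2}]\le\Lambda e^{\Delta/4}$. Moreover, every set $A$ with $F(A)\le1/2$ satisfies
$$\int_Ae^{\iota/2}\,dF\le\Lambda e^{\Delta/2}\cut(A).$$
\end{lemma}

\begin{proof}
Let $A'$ be a set of mass $e^{-a}$ on which $j\le\iota<j+1$, where $j\in[0,\Delta]$ is an integer. Let $V\sim F(\cdot\mid A')$, and let $Z$ be an independent standard Gaussian vector. Write $g_1$ for the density of $V+Z$ and $J(b)$ for the mutual information between $V$ and $bV+Z$.

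Since $\E\|V-\E V\|^2\le\rho^2/2$, we have $J(b)\le b^2\Delta/2$. For $b\in[0,1]$, the observation $V+Z$ can be formed from two conditionally independent observations with gains $b$ and $\sqrt{1-b^2}$. Subadditivity of mutual information then gives $J(1)\le J(b)+(1-b^2)\Delta/2$. Also $g\ge e^{-a}g_1$, so $\E\iota(V)\le a+J(1)$. Together,
\begin{equation}\label{eq:info}
j\le a+J(b)+(1-b^2)\Delta/2\qquad(0\le b\le1).
\end{equation}
Taking $b=0$ gives $e^{j/2-a}\le e^{\Delta/4}$. Summing over the at most $\Delta+1$ level sets of $\iota$ proves the first claim.

Now let $A'\subset A$. Let $V'\sim F(\cdot\mid A^c)$ be independent of $(V,Z)$, and let $g_2$ be the density of $V'+Z$. With $g_A=\int_A\varphi_x\,dF$,
\begin{equation}\label{eq:cut}
\cut(A)=\int\frac{g_Ag_{A^c}}{g_A+g_{A^c}}\ge\frac14\int\min\{e^{-a}g_1,g_2\}.
\end{equation}
Define $s\in[0,1/\sqrt2]$ by $j=(1-2s^2)\Delta$, and put $b=1-s$. Let $h$ be the density of $bV+sV'+Z$. We compare $h$ with both $g_1$ and $g_2$.

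By convexity of relative entropy in the mixture over $V'$,
$$k:=\KL(h\|g_2)\le\tfrac12b^2\,\E\|V-V'\|^2-J(b)\le b^2\Delta-J(b).$$
We claim that $k\le a+s^2\Delta$. This is clear for $s\ge1/2$. For $s<1/2$, \eqref{eq:info} gives
$$k\le a+\Delta\big(2s^2-\tfrac12(1-b^2)\big)=a+\Delta\big(\tfrac52s^2-s\big)\le a+s^2\Delta.$$
Since $\int h\,(\log(h/g_2))_+\le k+1$, Markov's inequality shows that $g_2\ge e^{-k-2}h$ on a set of $h$-probability at least $1/(k+2)\ge1/(\Delta+2)$.

Next put $Q=\exp(s^2\Delta+\rho\sqrt{2\log(1/\gamma)})$. If $\|z-x\|\le s\rho$, then $\varphi_z>Q\varphi_x$ with $\varphi_z$-probability at most $\gamma$. Hence $\int(\varphi_z-Q\varphi_x)_+\le\gamma$. Averaging over $x=V$ and $z=bV+sV'$ gives $\int(h-Qg_1)_+\le\gamma$. Thus $g_1\ge h/(2Q)$ outside a set of $h$-probability $2\gamma$.

Both comparisons hold on a set of $h$-probability at least $1/(2\Delta+4)$. By \eqref{eq:cut},
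$$\cut(A)\ge\Lambda^{-1}e^{-a-s^2\Delta}=\Lambda^{-1}e^{-\Delta/2}e^{j/2}F(A').$$
Summing over the level sets of $\iota$ within $A$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(i)$]
Fix a field $\ell$ and put $u(x)=\|\ell_x-\bar\ell\|$. Let $\psi(y)\in\R^{n+1}$ be the conditional mean of the vector $\ell_X$ given $Y=y$. Since $\int\min\{\varphi_x,\varphi_{x'}\}\ge2\Phi(-\rho/2)$, the triangle inequality through $\psi(y)$ gives
$$2\Phi(-\rho/2)\iint\|\ell_x-\ell_{x'}\|\,dF\,dF\le2\E\|\ell_X-\psi(Y)\|\le2\mathcal E(\ell).$$
Hence $F[u]\le\Lambda e^{\Delta/4}\mathcal E(\ell)$.

For $t\ge2F[u]$, the set $\{u>t\}$ has mass at most $1/2$. Moreover, $\int_0^\infty\cut(\{u>t\})\,dt=\E(u(X)-u(X'))_+\le\mathcal E(\ell)$. Both parts of Lemma~\ref{lem:iso} now give
$$F[e^{\iota/2}u]\le2F[u]\,F[e^{\iota/2}]+\int_{2F[u]}^\infty\int_{\{u>t\}}e^{\iota/2}\,dF\,dt\le\Lambda e^{\Delta/2}\mathcal E(\ell).$$
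Since $M\le\Lambda e^\iota$, Lemma~\ref{lem:gain} yields condition $(a)$ of Proposition~\ref{prop:sampling} with $\Gamma=\Lambda e^\Delta\ge\max M$.

A point within distance $1$ of $\supp F$ is within distance $\rho+1$ of every atom. A halfspace containing it therefore has $G$-mass at least $\Phi(-\rho-1)\ge1/\Gamma$, which is condition $(b)$. Finally, $\log(\rho\Gamma/\beta)\le C\rho^2\log(2/\beta)$, so \eqref{eq:N} implies the sample-size condition of the proposition.
\end{proof}

\subsection{Remaining Proofs in Section~\ref{sec:stat}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(ii)$]
Let $\sigma=1$ and $F=(1-p)\delta_0+p\delta_{\rho e_1}$. Choose $p>0$ so small that $Np\le0.05$ and $d=(1-p)\rho$ satisfies $d^2\ge\rho^2-1$. Testing \eqref{eq:safe} with minus the distance to the convex hull of the translated sample shows that safety requires $de_1\in\conv\{Y_j-\bar Y\}$. With probability at least $0.95$, all latent draws are zero. It is therefore enough to show that
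$$\PP\big(de_1\in\conv\{Z_j-\bar Z\}\big)\le0.3$$
for independent standard Gaussian vectors $Z_j$. A union bound on the first coordinate bounds this probability by $Ne^{-d^2/2}$. For small $c$, this settles all $n$ below any fixed constant.

For large $n$, let $z\in\R^N$ list the first coordinates, and let the $(n-1)\times N$ matrix $A$ list the others. Let $P$ be the orthogonal projection onto $\one^\perp$. The event requires a probability vector $\alpha$ with $\langle z,P\alpha\rangle=d$ and $AP\alpha=0$.

With probability at least $0.9$, we have $\|z\|^2\le10N$. On this event, the first equation gives $\|P\alpha\|^2\ge d^2/(10N)$, and so $\|\alpha\|^2=\|P\alpha\|^2+1/N\le9\|P\alpha\|^2$. Let $S$ be the compact set of unit vectors $P\alpha/\|P\alpha\|$ obtained from probability vectors satisfying the first equation. It depends only on $z$, and we may assume that it is nonempty. For an independent standard Gaussian vector $\xi\in\R^N$,
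$$\langle\xi,P\alpha\rangle=\langle P\xi+dPz-d^2\one,\alpha\rangle\le3\|P\alpha\|\,\|(P\xi+dPz-d^2\one)_+\|.$$
Each coordinate of $P\xi+dPz$ is centered Gaussian with variance at most $1+d^2$. Hence
$$\E\|(P\xi+dPz-d^2\one)_+\|^2\le N(1+d^2)e^{-d^4/(2+2d^2)}\le Ccn.$$
For small $c$, the width $w(S)=\E_\xi\sup_{v\in S}\langle\xi,v\rangle$ is thus at most $\sqrt n/4$, outside a further event of probability $0.1$.

The inequality of \citet{Gor} gives $\E_A\min_{v\in S}\|Av\|\ge\sqrt{n-2}-w(S)$. The minimum is a $1$-Lipschitz function of $A$. By Gaussian concentration it vanishes with conditional probability at most $0.1$ for large $n$. Adding the three probabilities proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Take $\mu=0$, and let $Q_N$ be the centered noisy empirical measure. By compactness of the sphere, there is $r>0$ with $\PP(\langle\theta,E\rangle>3r)\ge r$ for all unit $\theta$. Balls of radius $r$ centered in $\supp F$ have $F$-mass bounded below. Let $S$ be the closed $r$-neighborhood of $\conv\supp F$. By the Glivenko--Cantelli theorem for halfspaces and $\bar Y\to0$, there is $a>0$ such that, almost surely for all large $N$, every closed halfspace meeting $S$ has $Q_N$-mass at least $a$. Also $d_1(Q_N,G)\to0$ almost surely. Fix such a realization.

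Suppose that for infinitely many $N$ there is a convex $f_N$ with $Q_N[f_N]<F[f_N]$. Subtracting a tangent plane and rescaling, assume $f_N\ge f_N(0)=0$ and $F[f_N]=1$. The set $\{f_N\ge f_N(z)\}$ contains a halfspace through $z$, so $f_N\le1/a$ on $S$. Replace $f_N$ by the supremum of its tangent planes at points of $\conv\supp F$. This preserves the stated properties and makes $f_N$ Lipschitz with constant $1/(ar)$.

A subsequence converges locally uniformly to a convex Lipschitz $f$ with $f(0)=0$ and $G[f]\le F[f]=1$. By Jensen's inequality and continuity, $\E f(x+E)=f(x)$ for all $x\in\supp F$. Thus $f$ is affine on $x+\conv\supp E$, which contains a neighborhood of $x$. By connectedness, $f$ agrees on $\supp F$ with a single affine function $\ell\le f$. Then $1=F[f]=\ell(0)\le f(0)=0$, a contradiction.
\end{proof}

\subsection{Proofs in Section~\ref{sec:dom}}\label{app:dom}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
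If $\varepsilon\ge\|\bar Y-\mu\|_\circ$, the ball contains the translate of $\widehat G$ by $\mu-\bar Y$, and \eqref{eq:safe} gives validity. Conversely, choose a linear $u$ of dual norm one with $u(\bar Y-\mu)=\|\bar Y-\mu\|_\circ$. Since $V_\varepsilon(u;\widehat G)\ge u(\bar Y)-\varepsilon$, validity forces $\varepsilon\ge\|\bar Y-\mu\|_\circ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fs}]
Put $t=\sqrt{2\log(2/\beta)}$. By Gaussian concentration, the average noise has norm at most $\sigma(\sqrt n+t)/\sqrt N$ with probability at least $1-\beta/2$. By the bounded differences inequality, the clean sample mean is within $D(1+t)/\sqrt N$ of $\mu$ with the same probability. So, with probability at least $1-2\beta$, the sample is safe and $\|\bar Y-\mu\|\le\varepsilon_N(\beta)$. Now apply Lemma~\ref{lem:radius}. The bound $\varepsilon_N(\beta)\le\sigma/10$ follows from \eqref{eq:N} with $C$ large.
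\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
$(i)$ Center the cube at the origin, fix the clean sample, and let $u=-\dist(\cdot,\conv\{X_j\})$. A fresh vertex $X$ has norm $D/2$, and
$$-u(X)\ge D/2-\max_j\langle X,X_j\rangle/\|X\|.$$
Each term in the maximum is $D/(2n)$ times a sum of $n$ independent signs. The expected maximum is thus at most $(D/2)\sqrt{2\log N/n}\le D/4$, so $F[u]\le-D/4$. On the other hand, $u$ is $1$-Lipschitz and vanishes on the sample, so $V_\varepsilon(u;\widehat\F)\ge-\varepsilon$.

$(ii)$ For $p=1$ and a concave Lipschitz $u$ on $\R^n$, \citet[Theorem~6.3]{MEK} give
\begin{equation}\label{eq:lip}
V_\varepsilon(u;\widehat{\mathbb P})=\widehat{\mathbb P}[u]-\varepsilon\operatorname{Lip}(u).
\end{equation}
Here $\operatorname{Lip}(u_w)=L\|w\|$. With probability at least $1-\beta$, the $N\times n$ noise matrix has operator norm at most $\sigma(\sqrt N+\sqrt n+\sqrt{2\log(1/\beta)})\le2\sigma\sqrt N$. On this event, $\widehat G[u_w]\ge\widehat\F[u_w]-2\sigma L\|w\|$ for all $U$ and $w$. Part $(i)$ gives $\varepsilon_{\rm clean}\ge D/4$, and $\varepsilon_N(\beta)\le\sigma$. Substituting these bounds in \eqref{eq:lip} proves the claim.
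\end{proof}

\end{document}
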